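# Nearly Least Favorable Configurations and Nearly Minimax Procedures for Multinomial Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** A procedure for selecting the most probable of $k$ multinomial alternatives should be correct with probability at least $P^\star$ throughout the preference zone. The linear program of Tollefson, Goldsman, Kleywegt, and Tovey finds the cheapest procedure that meets this requirement at one configuration. We treat the whole zone, for a fixed indifference ratio $\theta^\star>1$. To within any fixed tolerance, every symmetric procedure that selects a leading alternative has a least favorable configuration with only $O(\log k)$ distinct probabilities. One explicit list of $k^{O(\log k)}$ configurations serves all such procedures, and both orders are best possible. From this we derive a linear program whose solution is valid on the entire zone and has worst-case expected number of trials within $\varepsilon$ of the minimum. Its size is quasi-polynomial in $k$, $1/\varepsilon$, and $1/\gamma$, where $\gamma>0$ is the margin between $P^\star$ and the best guarantee that the budget allows. The budget may be infinite. The worst case may be taken over the preference zone or, as in the Kiefer–Weiss problem, over all probability vectors.

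**Keywords:** Kiefer–Weiss problem; Least favorable configuration; Linear programming; Minimax procedure; Multinomial selection.

## 1. INTRODUCTION

Each of a sequence of independent trials is won by one of $k\ge2$ alternatives. The win probabilities form an unknown vector $p$ in $\mathcal P\equiv\{p\in(0,1)^k:\sum_ip_i=1\}$, with ordered components $p_{[1]}\le\dots\le p_{[k]}$. A *procedure* $M$ observes trials, stops with probability one after $N_M(p)$ of them, and selects an alternative. It may use the whole history, and it may randomize. It has *budget* $b\le\infty$ if it never conducts more than $b$ trials.

Let $\mathrm P_M(\mathrm{CS};p)$ be the probability of correct selection, that is, of selecting the most probable alternative. For a given $\theta^\star>1$, the *preference zone* is
$$\mathcal P_{\rm PZ}\equiv\{p\in\mathcal P:\ p_{[k]}\ge\theta^\star p_{[k-1]}\}.$$
Call $M$ *valid* if $\mathrm P_M(\mathrm{CS};p)\ge P^\star$ for every $p\in\mathcal P_{\rm PZ}$. For a set $\mathcal S\subseteq\mathcal P$, the design problem is to attain
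$$W^\star\equiv\inf\Big\{\sup_{p\in\mathcal S}\mathrm E[N_M(p)]:\ M\text{ is valid and has budget }b\Big\}.\tag{1.1}$$
We allow three choices of $\mathcal S$: the zone $\mathcal P_{\rm PZ}$, all of $\mathcal P$, or the permutations of one given rational vector.

Validity imposes a continuum of constraints, indexed by a set of dimension $k-1$. The usual response is to look for a *least favorable configuration* (LFC), meaning a minimizer of $\mathrm P_M(\mathrm{CS};p)$ over the zone. The usual candidate is the *slippage configuration* $\mathrm{SC}\propto(1,\dots,1,\theta^\star)$. Tollefson, Goldsman, Kleywegt, and Tovey (TGKT) (2014) optimize by linear programming (LP) at a single configuration, such as SC. Their optimality theorem gives no guarantee at other configurations. To optimize over valid procedures, one needs to know where the LFC of an arbitrary procedure can lie.

Call the distinct values among the components of $p$ its *levels*. Thus SC has two levels. For fixed $\theta^\star$, we prove the following.

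1. To within any fixed tolerance, every symmetric procedure that selects a leading alternative has an LFC with $O(\log k)$ levels. It can be taken from an explicit list of $k^{O(\log k)}$ configurations that does not depend on the procedure or its budget (Theorem 3.2).

2. Neither the order of the number of levels nor the order of the exponent can be reduced (Theorem 4.1).

3. Suppose that the budget allows a guarantee of $P^\star+\gamma$ with $\gamma>0$. Then an LP of size $\exp(O(\log^{5/2}(k/\varepsilon\gamma)))$ yields a valid procedure whose objective in (1.1) is at most $W^\star+\varepsilon$ (Theorem 3.3).

In the third result, validity is exact and $\varepsilon$ is measured in trials.

Earlier work is reviewed in §2. The list and the LP are developed in §3. Sharpness and two further consequences appear in §4, and §5 concludes. The two longer proofs are in the appendices.

## 2. LITERATURE REVIEW

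The procedure of Bechhofer, Elmaghraby, and Morse (BEM) (1959) conducts $b$ trials and selects an alternative with the most wins, breaking ties at random. Let $P_b$ be its probability of correct selection at SC. Kesten and Morse (1959) prove that
$$\mathrm P_{\rm BEM}(\mathrm{CS};p)\ge P_b\qquad\text{for all }p\in\mathcal P_{\rm PZ}.\tag{2.1}$$
This is the only result from the selection literature that our proofs use.

Bechhofer, Kiefer, and Sobel (1968) give a valid unbounded sequential procedure. The bounded procedures of Ramey and Alam (1979), Bechhofer and Goldsman (1986), and Chen (1992) are calibrated at SC. Ramey and Alam and Chen conjecture that SC is least favorable for their rules. As TGKT report, Chen also gives a reduction, specific to his rule, to configurations with at most four levels.

TGKT minimize the expected number of trials at a given $p$, subject to the probability requirement at that same $p$. Their LP has $\binom{b+k}{k}$ nodes. They conjecture that SC is least favorable for the procedure designed at SC, and they test this on randomly drawn configurations. Tovey (2014) proves the conjecture for $k=2$. Our results neither assume nor decide these conjectures. The flow formulation in §3.3 is adapted from TGKT.

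Minimizing the largest expected sample size is the problem of Kiefer and Weiss (1957). Novikov (2022) treats an instance with three Bernoulli hypotheses numerically. Jain et al. (2022) and Huang, Ma, and Zhou (2026) give rules for identifying a mode that are asymptotically optimal as the error probability tends to zero. Chen and Goldberg (2018) approximate high-dimensional optimal stopping problems under one specified law. We know of no earlier method for (1.1) with quasi-polynomial dependence on $k$ and $1/\varepsilon$.

Our main tool has antecedents outside selection. Hoeffding (1956) shows that extremal sums of independent Bernoulli variables with a given mean have at most three distinct parameters. The degree principle of Timofte (2003) bounds the number of distinct coordinates needed to minimize a symmetric polynomial in terms of its degree. That principle gives nothing here, since the degree is the budget, which is much larger than $k$ when $k$ is large. We do borrow from Riener's (2012) proof the idea of perturbing the coefficients of a polynomial with real roots.

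The closest result is due to Diakonikolas, Kane, and Stewart (2016a), who build on the moment matching of Roos (2000) and Daskalakis and Papadimitriou (2015). They show that a sum of independent Bernoulli variables is within $\varepsilon$ in total variation of one with $O(\log(1/\varepsilon))$ distinct parameters. There are also covers for variables with $d$ possible values (Diakonikolas, Kane, and Stewart 2016b), but their exponents grow exponentially in $d$. Our problem has $d$ of order $\log k$.

Matching moments on short intervals is a device of Han, Jiao, and Weissman (2018). Han and Niles-Weed (2024) bound the distance between randomly permuted samples and their i.i.d. counterparts. Here we need two permuted samples to be close to each other.

## 3. MINIMAX MULTINOMIAL SELECTION

Unless they are called absolute, constants may depend on $\theta^\star$ and on nothing else. For a vector $\xi$ of win counts, write $|\xi|\equiv\sum_i\xi_i$ and $p^\xi\equiv\prod_ip_i^{\xi_i}$. Let $e_i$ be the $i$th unit vector. A *leader* is an alternative with the largest count.

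### 3.1. Procedures

We follow the terminology of TGKT.

**Definition 3.1.** A procedure is *admissible* if, on reaching the count vector $\xi$, it stops with a probability $\phi_\xi$ that is invariant under permutations of $\xi$, and then selects a leader uniformly at random. It is *deterministic* if every $\phi_\xi$ is 0 or 1.

When evaluating an admissible procedure, we may assume that $p_k$ is the largest component. The next lemma is the standard reduction by invariance and sufficiency. It shows that restricting (1.1) to admissible procedures loses nothing.

**Lemma 3.1.** *For every procedure $M$ there is an admissible $M'$ with the same budget and the following properties. For every $p$, $\mathrm E[N_{M'}(p)]$ is the average of $\mathrm E[N_M(p')]$ over the permutations $p'$ of $p$. For $p\in\mathcal P_{\rm PZ}$, $\mathrm P_{M'}(\mathrm{CS};p)$ is at least the corresponding average of $\mathrm P_M(\mathrm{CS};p')$.*

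*Proof.* Run $M$ after a uniformly random relabeling of the alternatives. This averages both criteria. The resulting procedure reaches $\xi$ and continues with probability $v(\xi)p^\xi$. It stops at $\xi$ and selects $i$ with probability $w_i(\xi)p^\xi$. These coefficients do not depend on $p$.

Both $v$ and $w\equiv\sum_iw_i$ are symmetric. Moreover, $v(0)+w(0)=1$, and $v(\xi)+w(\xi)=\sum_{i:\xi_i>0}v(\xi-e_i)$ for $\xi\ne0$. Put $\phi\equiv w/(v+w)$, with $0/0=0$. Induction on $|\xi|$ shows that this stopping function also stops at $\xi$ with probability $w(\xi)p^\xi$.

Suppose that $p_k$ is largest. The permutations of a fixed $\xi$ contribute to the probability of correct selection a fixed positive multiple of $\sum_iw_i(\xi)Z_i$, where
$$Z_i\equiv\sum_{\sigma:\ \sigma(i)=k}\ \prod_jp_{\sigma(j)}^{\xi_j}$$
and $\sigma$ ranges over permutations. Exchanging $\sigma(i)$ and $\sigma(j)$ shows that $Z_i\ge Z_j$ whenever $\xi_i\ge\xi_j$. Hence selecting a leader can only increase the contribution. $\square$

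An admissible procedure is *$R$-capped* if it stops no later than the trial at which some alternative first has $R$ wins. Such a procedure conducts at most $kR$ trials. Let $M^R$ be $M$ with this stopping condition added, and put
$$\beta\equiv\frac{2\sqrt{\theta^\star}}{1+\theta^\star}<1.$$

**Lemma 3.2.** *Let $p\in\mathcal P_{\rm PZ}$. In an infinite sequence of trials, the probability that an inferior alternative is ever a leader with at least $R$ wins is at most $k\beta^R$. Consequently, for every admissible $M$,*
$$|\mathrm P_M(\mathrm{CS};p)-\mathrm P_{M^R}(\mathrm{CS};p)|\le k\beta^R.$$

*Proof.* For $j<k$, the inequality $p_k\ge\theta^\star p_j$ gives $p_j\sqrt{\theta^\star}+p_k/\sqrt{\theta^\star}\le\beta(p_j+p_k)$. Therefore
$$(\theta^\star)^{(\xi_j-\xi_k)/2}\,\beta^{-(\xi_j+\xi_k)},$$
evaluated along the trials, is a nonnegative supermartingale that starts at 1. It is at least $\beta^{-R}$ whenever $j$ is a leader with at least $R$ wins. The maximal inequality and a union bound prove the first claim.

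Outside this exceptional event, either $M$ and $M^R$ stop together and make the same selection, or both are correct. $\square$

### 3.2. Test Configurations

We first state a general theorem about samples whose labels have been discarded. Let $\|\cdot\|$ denote the $L^1$ norm with respect to a $\sigma$-finite measure or one of its powers. For complex integrable functions $h_1,\dots,h_m$, define
$$\operatorname{Sym}(h_1,\dots,h_m)(y_1,\dots,y_m)\equiv\frac1{m!}\sum_\sigma\prod_jh_{\sigma(j)}(y_j).$$
For a family of densities $\pi_x$, put $\Phi(x_1,\dots,x_m)\equiv\operatorname{Sym}(\pi_{x_1},\dots,\pi_{x_m})$. This is the density of independent observations from $\pi_{x_1},\dots,\pi_{x_m}$, listed in random order.

**Definition 3.2.** Let $t_0<\dots<t_J$ define *cells* $I_a\equiv[t_{a-1},t_a]$ with lengths $\ell_1\le\dots\le\ell_J$. The family $\{\pi_x:t_0\le x\le t_J\}$ is *regular* on these cells if $x\mapsto\pi_x$ extends to an entire $L^1$-valued function and the following conditions hold.

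(i) $\|\pi_z\|\le4$ for every complex $z$ within distance $8\ell_1$ of $I_1$.

(ii) For $a\ge2$ and $x\in I_a$, we have $\pi_x\ge\min(\pi_{t_{a-1}},\pi_{t_a})>0$.

(iii) For $a\ge2$, either endpoint $t$ of $I_a$, and every complex $z$,
$$\int\frac{|\pi_z|^2}{\pi_t}\le\exp\frac{|z-t|^2}{81\ell_a^2}.$$

The following theorem is proved in Appendix A.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let the family be regular on $J$ cells, and let $k\ge2$, $m\le k$, and $0<\delta\le1/2$. For every $x\in[t_0,t_J]^m$ there is $x'\in[t_0,t_J]^m$ such that $\|\Phi(x)-\Phi(x')\|\le\delta$ and $x'$ has at most*
$$s\equiv\Big\lceil C_0\Big(\log k+J\sqrt{\log k}+J\log(J/\delta)\Big)\Big\rceil\tag{3.1}$$
*distinct components.*

**Example.** The Poisson family $\pi_z(y)=e^{-z}z^y/y!$ is regular for $t_a=(a/27)^2$. Condition (i) follows from $\|\pi_z\|=e^{|z|-\operatorname{Re}z}$. Condition (ii) holds because $\pi_x(y)$ is log-concave in $x$. For (iii), summation gives
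$$\sum_y\frac{|\pi_z(y)|^2}{\pi_t(y)}=\exp\frac{|z-t|^2}{t},$$
and $\ell_a=(2a-1)/729$ satisfies $81\ell_a^2\le t_{a-1}$ for $a\ge2$.

We can now define the list. Given $0<\delta\le1/2$, let $R$ be the least integer with $k\beta^R\le\delta$. Put
$$J\equiv\Big\lceil27\sqrt{2R+8\log(1/\delta)}\Big\rceil,\qquad X\equiv(J/27)^2,\qquad G\equiv\lceil kX/\delta\rceil,$$
and take $s$ from (3.1). For $\theta\ge1$, let $\mathcal T_\theta$ be the set of probability vectors proportional to
$$(a_1,\dots,a_{k-1},\theta G),$$
where $1\le a_1\le\dots\le a_{k-1}\le G$ are integers that take at most $s$ distinct values. Note that $\mathcal T_{\theta^\star}\subseteq\mathcal P_{\rm PZ}$.

Write $L\equiv\log(k/\delta)$, so that $J=O(\sqrt L)$. Each vector in the list is specified by $s$ values and their multiplicities. Hence
$$R=O(L),\qquad s=O\big(L+\sqrt L\log(1/\delta)\big),\qquad|\mathcal T_\theta|\le(kG)^s=e^{O(sL)}.\tag{3.2}$$

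**Lemma 3.3.** *Let $\theta\ge1$, and let $p\in\mathcal P$ satisfy $p_k\ge\theta\max_{j<k}p_j$. There is $q\in\mathcal T_\theta$ with the following property. For every $R$-capped procedure, the laws of the pair $(N,\mathbf 1\{k\text{ is selected}\})$ under $p$ and $q$ can be coupled so that they disagree with probability at most $3\delta$.*

*Proof.* Generate the trials as the arrivals of $k$ independent Poisson processes with rates $x_j\equiv\theta Xp_j/p_k$. Then $x_k=\theta X$, and $x_j\le X$ for $j<k$. Let $K_j$ be the count of alternative $j$ at time 1. Since $X\ge2R$, the Chernoff bound gives $\mathrm P(K_k<R)\le e^{-X/8}\le\delta$.

If $K_k\ge R$, the procedure has stopped by time 1. Given the counts, the wins occur in uniformly random order, whatever the rates. By admissibility, the conditional law of the pair then depends only on $K_k$ and the multiset $\{K_1,\dots,K_{k-1}\}$.

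Apply Theorem 3.1 to $(x_1,\dots,x_{k-1})$. Then round each new rate up to a positive multiple of $X/G$. Rounding does not increase the number of distinct rates, and it adds an arrival by time 1 with probability at most $kX/G\le\delta$. Thus the old and new multisets can be coupled to disagree with probability at most $2\delta$, while $K_k$ is unchanged. Sorting and normalizing the new rates gives $q$. $\square$

**Theorem 3.2.** *Fix $\theta^\star>1$. Let $k\ge2$, $0<\varepsilon\le1/2$, and $L\equiv\log(k/\varepsilon)$. Construct $\mathcal T_{\theta^\star}$ with $\delta=\varepsilon/5$. For every $p\in\mathcal P_{\rm PZ}$ there is $q\in\mathcal T_{\theta^\star}$ such that*
$$|\mathrm P_M(\mathrm{CS};p)-\mathrm P_M(\mathrm{CS};q)|\le\varepsilon$$
*for all admissible procedures $M$, bounded or not. In particular,*
$$0\le\min_{q\in\mathcal T_{\theta^\star}}\mathrm P_M(\mathrm{CS};q)-\inf_{p\in\mathcal P_{\rm PZ}}\mathrm P_M(\mathrm{CS};p)\le\varepsilon.$$
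*Each member of $\mathcal T_{\theta^\star}$ has $O(L+\sqrt L\log(1/\varepsilon))$ levels, and there are $\exp(O(L^2+L^{3/2}\log(1/\varepsilon)))$ members. For fixed $\varepsilon$, these bounds are $O(\log k)$ and $k^{O(\log k)}$.*

*Proof.* Take $q$ from Lemma 3.3. By Lemma 3.2, replacing $M$ with $M^R$ changes the probability of correct selection by at most $\delta$ at each of $p$ and $q$. The two probabilities for $M^R$ differ by at most $3\delta$. The size bounds follow from (3.2). $\square$

### 3.3. Nearly Optimal Procedures

Put $P_\infty\equiv1$, and define the *margin* $\gamma\equiv P_b-P^\star$. If $\gamma<0$, no valid procedure has budget $b$. To see this, extend any such procedure to exactly $b$ trials and apply Lemma 3.1. We assume from now on that $\gamma>0$.

Given $0<\varepsilon\le1/2$, let $\delta$ be the largest number in $\{1/2,1/4,\dots\}$ whose associated $R$ satisfies
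$$7\delta kR\le\varepsilon\gamma.\tag{3.3}$$
Then $\log(k/\delta)=O(\log(k/\varepsilon\gamma))$. We use this $\delta$ in the construction of §3.2.

#### 3.3.1. Decision Variables

The nodes of the LP are the sorted count vectors
$$\mathcal N\equiv\{\eta:\ 0\le\eta_1\le\dots\le\eta_k\le R,\ |\eta|\le b\}.$$
Such a vector is determined by the number of its components equal to each of $1,\dots,R$. Hence $|\mathcal N|\le(k+1)^R$. Let $\mathcal O_\eta$ be the set of distinct permutations of $\eta$.

We measure flows at the configuration $(1/k,\dots,1/k)$. The variable $f_\eta$ is the probability of stopping in $\mathcal O_\eta$. The variable $g_\eta$ is the probability of reaching $\mathcal O_\eta$ and continuing.

#### 3.3.2. Objective Function and Constraints

Under any $p$, the probability of stopping at a particular $\xi\in\mathcal O_\eta$ is $f_\eta k^{|\eta|}p^\xi/|\mathcal O_\eta|$. Let $\tau(\eta)$ be the number of leaders at $\eta$, and define
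$$A_\eta(p)\equiv\frac{|\eta|\,k^{|\eta|}}{|\mathcal O_\eta|}\sum_{\xi\in\mathcal O_\eta}p^\xi,\qquad B_\eta(p)\equiv\frac{k^{|\eta|}}{\tau(\eta)\,|\mathcal O_\eta|}\sum_{\xi\in\mathcal O_\eta:\ \xi_k=\eta_k}p^\xi.$$
Then
$$\mathrm E[N(p)]=\sum_{\eta\in\mathcal N}A_\eta(p)f_\eta,\qquad\mathrm P(\mathrm{CS};p)=\sum_{\eta\in\mathcal N}B_\eta(p)f_\eta,\tag{3.4}$$
where the second formula assumes that alternative $k$ is best.

The supremum in (1.1) is replaced by a maximum over a finite set $\mathcal S'$. We take $\mathcal S'=\mathcal T_{\theta^\star}$ if $\mathcal S=\mathcal P_{\rm PZ}$, and $\mathcal S'=\mathcal T_1$ if $\mathcal S=\mathcal P$. If $\mathcal S$ consists of the permutations of one vector, then $\mathcal S'$ contains only that vector.

#### 3.3.3. Formulation

Let $n(\zeta,\eta)$ be the number of indices $i$ for which $\zeta+e_i\in\mathcal O_\eta$. The LP minimizes $W$ subject to the following constraints.

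$$
\begin{array}{lll}
\text{(Flow Balance)}&f_\eta+g_\eta=\mathbf 1\{\eta=0\}+\frac1k\sum_{\zeta\in\mathcal N}n(\zeta,\eta)g_\zeta&\forall\,\eta\in\mathcal N\\[4pt]
\text{(Budget and Cap)}&g_\eta=0&\text{if }|\eta|=b\text{ or }\eta_k=R\\[4pt]
\text{(Worst Case)}&\sum_\eta A_\eta(q)f_\eta\le W&\forall\,q\in\mathcal S'\\[4pt]
\text{(Validity)}&\sum_\eta B_\eta(q)f_\eta\ge P^\star+3\delta&\forall\,q\in\mathcal T_{\theta^\star}\\[4pt]
\text{(Nonnegativity)}&f_\eta\ge0,\quad g_\eta\ge0&\forall\,\eta\in\mathcal N.
\end{array}
$$

The flows of any $R$-capped procedure with budget $b$ satisfy the first two constraints and the last. Conversely, given variables that satisfy these three, put $\phi_\eta\equiv f_\eta/(f_\eta+g_\eta)$, with $\phi_\eta=1$ when the denominator vanishes. Induction on $|\eta|$ shows that this procedure has the given flows.

**Theorem 3.3.** *Fix a rational $\theta^\star>1$. Let $k\ge2$ and $b\le\infty$, let $P^\star\in(0,1)$ and $\varepsilon\in(0,1/2]$ be rational, and suppose that $\gamma>0$. For each of the three choices of $\mathcal S$, the LP has an optimal solution. The resulting procedure has budget $b$ and satisfies*
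$$\inf_{p\in\mathcal P_{\rm PZ}}\mathrm P(\mathrm{CS};p)\ge P^\star,\qquad\sup_{p\in\mathcal S}\mathrm E[N(p)]\le W^\star+\varepsilon.$$
*With $L\equiv\log(k/\varepsilon\gamma)$, the LP has $k^{O(L)}$ variables and $\exp(O(L^{5/2}))$ constraints. Given $\gamma$, it can be constructed and solved deterministically in time $\exp(O(L^{5/2}))$ times a polynomial in the length of the input.*

*Proof.* We first bound the value of the LP. Let $M_0$ stop after $b$ trials or as soon as an alternative has $R$ wins, whichever occurs first, and select a leader. By Lemma 3.2, together with (2.1) when $b<\infty$,
$$\mathrm P_{M_0}(\mathrm{CS};p)\ge P^\star+\gamma-\delta\qquad\text{on }\mathcal P_{\rm PZ}.$$
In particular, $M_0$ is valid, so $W^\star$ is finite.

Let $M$ be any valid procedure with budget $b$ and finite objective $V$. By Lemma 3.1, we may assume that it is admissible. Then $M^R$ has objective at most $V$, and its probability of correct selection is at least $P^\star-\delta$ on the zone.

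Mix the flows of $M_0$ and $M^R$, giving $M_0$ the weight $4\delta/\gamma\le1$. The mixture has probability of correct selection at least $P^\star+3\delta$ on the zone. Its objective is at most $V+4\delta kR/\gamma$. Since $\mathcal S'\subseteq\mathcal S$, the LP is feasible. It is bounded below by zero, and taking the infimum over $M$ shows that its optimal value satisfies
$$W\le W^\star+4\delta kR/\gamma.$$

Now consider the procedure given by an optimal solution. It is $R$-capped, so Lemma 3.3 and the validity constraints show that it is valid. It conducts at most $kR$ trials, so the same lemma gives
$$\sup_{p\in\mathcal S}\mathrm E[N(p)]\le W+3\delta kR.$$
By (3.3), the right side is at most $W^\star+\varepsilon$.

The size bounds follow from (3.2). It remains to compute the coefficients. For a multiset $\eta$ of $i$ exponents in $\{0,\dots,R\}$, let $S_i(\eta)$ be the sum of $q_1^{\xi_1}\cdots q_i^{\xi_i}$ over its distinct orderings $\xi$. Then
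$$S_i(\eta)=\sum_vq_i^v\,S_{i-1}(\eta\setminus v),$$
where $v$ ranges over the distinct values in $\eta$ and one copy of $v$ is removed. This recursion has at most $(k+1)^{R+1}$ states and yields all the sums in $A_\eta(q)$ and $B_\eta(q)$. Their bit lengths are polynomial in $k$, $L$, and the input length. Finally, an LP with rational data can be solved in time polynomial in its bit size. $\square$

**Remark.** The proof also applies when $\gamma$ is replaced by any positive rational lower bound on the margin.

**Remark.** For deterministic procedures, add binary variables $y_\eta$ with $f_\eta\le y_\eta$ and $g_\eta\le1-y_\eta$, as TGKT do. Suppose that some deterministic admissible procedure with budget $b$ guarantees $P^\star+4\delta$ on the zone and has objective $V$. Its capped version is feasible for this mixed-integer program. The program therefore returns a valid deterministic procedure with objective at most $V+\varepsilon$.

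## 4. RESULTS

We first show that the orders in Theorem 3.2 are the right ones for a fixed tolerance. The proof is in Appendix B.

**Theorem 4.1.** *Fix $\theta^\star>1$. There is $c>0$ such that the following holds for all sufficiently large $k$. For every set $\mathcal T\subseteq\mathcal P_{\rm PZ}$ with at most $k^{c\log k}$ members, there is a deterministic admissible procedure $M$ with budget $O(k\log k)$ such that*

1. *$\mathrm P_M(\mathrm{CS};p)\ge0.99$ for every $p\in\mathcal T$;*
2. *$\mathrm P_M(\mathrm{CS};p)\ge0.99$ for every $p\in\mathcal P_{\rm PZ}$ with at most $c\log k$ levels;*
3. *$\mathrm P_M(\mathrm{CS};q)\le0.01$ for some $q\in\mathcal P_{\rm PZ}$.*

Thus no list of polynomial length, chosen in advance, can certify all procedures. The procedures in Theorem 4.1 are built to defeat the list. The theorem does not say that optimal procedures behave in this way.

The list also allows existing procedures to be assessed without a conjecture about their LFCs.

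**Corollary 4.1.** *Fix $\theta^\star>1$, and let $0<\varepsilon\le1/2$. For any admissible $M$, the number $\inf_{p\in\mathcal P_{\rm PZ}}\mathrm P_M(\mathrm{CS};p)$ can be computed to within $\varepsilon$ using $\exp(O(\log^{5/2}(k/\varepsilon)))$ arithmetic operations and evaluations of $\phi$.*

*Proof.* Take $\delta=\varepsilon/4$. Compute the flows of $M^R$ in order of increasing $|\eta|$, and minimize the second expression in (3.4) over $\mathcal T_{\theta^\star}$. By Lemmas 3.2 and 3.3, the error is at most $4\delta$. $\square$

Theorem 3.1 is not confined to multinomial sampling. The next consequence covers procedures for normal means that allocate observations adaptively or eliminate populations.

**Corollary 4.2.** *Consider $k\ge2$ independent normal populations with common variance $\sigma^2$. Let a procedure be equivariant under relabeling and take at most $n$ observations from each population. Suppose that the first $k-1$ means lie in a closed interval of length $\Delta>0$, and let $0<\delta\le1/2$. These means can be replaced by means in the same interval that take at most $s$ distinct values, while changing the probability of selecting population $k$ by at most $\delta$. Here $s$ is given by (3.1) with $J=\lceil9\Delta\sqrt n/\sigma\rceil$.*

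*Proof.* Generate $n$ observations from each population in advance. By sufficiency and equivariance, the conditional probability of selecting $k$, given the sample means, is free of the parameters and symmetric in the first $k-1$ sample means.

Let $\pi_x$ be the $N(x,\sigma^2/n)$ density, and divide the interval into $J$ equal cells. This density is log-concave in $x$, and
$$\int|\pi_z|^2/\pi_t=\exp(n|z-t|^2/\sigma^2).$$
These facts give conditions (ii) and (iii) of Definition 3.2. The same identity and the Cauchy–Schwarz inequality give (i). Now apply Theorem 3.1. $\square$

## 5. CONCLUSIONS

For a fixed indifference ratio and a fixed small tolerance, $\Theta(\log k)$ levels are necessary and sufficient to capture the worst case of every admissible selection procedure. When the budget leaves a positive margin, the same reduction turns the minimax problem into an LP of quasi-polynomial size. Its solution is valid on the entire preference zone and is optimal up to a prescribed fraction of one trial.

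These results concern growth in $k$. The constants are large, and they increase as $\theta^\star$ approaches 1. For the small values of $k$ found in published tables, the bound on the number of levels exceeds $k$, and the list is simply a grid. We report no computations.

Two questions remain. The first is whether (1.1) can be approximated in time polynomial in $k$ and $1/\varepsilon$. By Theorem 4.1, such a method could not rest on one list that certifies every admissible procedure. The second is whether a quasi-polynomial bound can also hold jointly in $1/(\theta^\star-1)$.

## A. APPENDIX: PROOF OF THEOREM 3.1

Assign each index $j$ to a cell that contains $x_j$. This assignment never changes, and each real coordinate stays in its assigned cell.

The proof uses two lemmas. The first reduces the number of distinct values in a group of coordinates, given a bound on $\Phi$ at complex arguments. It uses a distance penalty, as in Ekeland (1974). The second supplies the bound.

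**Lemma A.1.** *Let $\Gamma$ be a set of indices whose cells lie in an interval $I$ of length $\ell$, and let $n\ge2$. Suppose that*
$$\|\Phi(z)\|\le4^n\tag{A.1}$$
*whenever $n$ coordinates in $\Gamma$ are complex numbers within distance $8\ell$ of $I$ and all other coordinates lie in their cells. Then the coordinates of $x$ in $\Gamma$ can be moved within their cells so that they take at most $n-1$ values other than cell endpoints, while $\Phi$ changes by at most $|\Gamma|2^{-n}$ in norm.*

*Proof.* After an affine change of parameter, $I=[0,1]$. Consider the vectors $y$ that agree with $x$ outside $\Gamma$, have every coordinate in its cell, and satisfy
$$\sum_{j\in\Gamma}y_j^r=\sum_{j\in\Gamma}x_j^r,\qquad r=1,\dots,n-1.$$
They form a nonempty compact set. On this set, let $y$ maximize
$$\Psi(y)\equiv2^{-n}\sum_{j\in\Gamma}y_j^n-\|\Phi(y)-\Phi(x)\|.$$
Since $\Psi(y)\ge\Psi(x)\ge0$, we have $\|\Phi(y)-\Phi(x)\|\le|\Gamma|2^{-n}$.

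Suppose that $n$ coordinates in $\Gamma$, say $y_1,\dots,y_n$, are distinct and interior to their cells. For complex $u$, replace them by the roots in $z$ of
$$\prod_{j=1}^n(z-y_j)=u.$$
Let $H(u)$ be the resulting value of $\Phi$, which is well defined because $\Phi$ is symmetric. The multiset of roots is continuous in $u$, and the roots are locally analytic except at finitely many values of $u$. Those singularities of $H$ are therefore removable, so $H$ is entire.

If $|u|\le8^n$, every root is within distance 8 of some $y_j$. Thus (A.1) and Cauchy's estimate give
$$\|H'(0)\|\le4^n/8^n=2^{-n}.$$

For small real $u>0$, the roots are real and remain in their cells. Only the constant coefficient of the polynomial has changed. By Newton's identities, the first $n-1$ power sums are unchanged and the $n$th increases by $nu$. The new vector is therefore feasible, and $\Psi$ increases by at least
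$$(n-1)2^{-n}u-o(u)>0.$$
This contradicts the choice of $y$. $\square$

The next lemma shows that a heavily occupied cell masks changes to a few coordinates. This lets us apply Lemma A.1 to long intervals, which is what gives the sharp order $\log k$ in Theorem 3.2.

**Lemma A.2.** *Let $a\ge2$, let $m_a$ indices be assigned to $I_a$, and put $\omega\equiv\min(\pi_{t_{a-1}},\pi_{t_a})$. Suppose that $n$ coordinates of $z$ are complex numbers satisfying $\int|\pi_{z_j}|^2/\omega\le K$, and that all others lie in their cells. Then*
$$\|\Phi(z)\|\le\Big(1+\sqrt{Kn/\max(n,m_a)}\Big)^n.$$

*Proof.* Let $\kappa\equiv\int\omega\in(0,1]$ and $Q\equiv\omega/\kappa$. For each complex coordinate, write $\pi_{z_j}=Q+h_jQ$. Analytic continuation gives $\int\pi_{z_j}=1$, so
$$\int h_jQ=0,\qquad\int|h_j|^2Q=\int\frac{|\pi_{z_j}|^2}{Q}-1\le\kappa K.$$

We first claim that for any $r\ge1$ of these functions and any $i\ge0$,
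$$\big\|\operatorname{Sym}(h_1Q,\dots,h_rQ,\underbrace{Q,\dots,Q}_{i})\big\|^2\le(\kappa K)^r\binom{i+r}{r}^{-1}.\tag{A.2}$$
This is the variance bound for a degenerate U-statistic. Let $h$ be the symmetrization of $h_1\otimes\dots\otimes h_r$. Relative to $Q^{\otimes(i+r)}$, the function in (A.2) is the average of $h(y_T)$ over the $r$-element sets $T$ of coordinates. Each term has squared $L^2$ norm at most $(\kappa K)^r$. Distinct terms are orthogonal, because $h$ has mean zero in each variable. The Cauchy–Schwarz inequality now gives (A.2).

Symmetrization is an $L^1$ contraction. Hence appending further probability densities to the arguments of $\operatorname{Sym}$ cannot increase its norm.

Expand $\Phi(z)$ multilinearly in the $n$ complex coordinates, and consider a term with $r\ge1$ factors of the form $h_jQ$. Let $m'$ be the number of remaining coordinates assigned to $I_a$, so that $m'+n\ge\max(n,m_a)$. By condition (ii), each of their densities is a mixture of $Q$, with weight $\kappa$, and another probability density. Expand these mixtures as well. The number $i$ of copies of $Q$ obtained is binomial with parameters $m'$ and $\kappa$, and
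$$\mathrm E\binom{i+r}{r}^{-1}=\kappa^{-r}\binom{m'+r}{r}^{-1}\sum_{i=0}^{m'}\binom{m'+r}{i+r}\kappa^{i+r}(1-\kappa)^{m'-i}\le\Big(\frac{r}{\kappa(m'+r)}\Big)^r.$$
By (A.2) and Jensen's inequality, the term has norm at most
$$\Big(\frac{Kr}{m'+r}\Big)^{r/2}\le\Big(\frac{Kn}{\max(n,m_a)}\Big)^{r/2}.$$
The term with $r=0$ has norm 1. Summing over the subsets of the $n$ coordinates proves the lemma. $\square$

**Proof of Theorem 3.1.** First apply Lemma A.1 to the indices assigned to $I_1$, with $n=\lceil\log_2(2k/\delta)\rceil$. Condition (i) gives (A.1), and the error is at most $\delta/2$.

Put $\lambda\equiv\lceil\log_2(2J/\delta)\rceil$. For $a\ge2$, define the *class* of $I_a$ to be the largest $w\in\{2,4,8,\dots\}$ such that $m_a\ge\lambda e^{2w^2}$. If there is no such $w$, the class is 1. In either case, a cell of class $w$ has $m_a<\lambda e^{8w^2}$.

For each $w$, divide $I_2,\dots,I_J$ into blocks of $w$ consecutive cells, the last of which may be shorter. The cells of class $w$ in one block, if there are any, form a *group*. The groups partition these cells. There are at most $J$ groups in all, and at most $J/w+1$ of class $w$.

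Consider a group of class $w$. Let $\Gamma$ be its set of indices, let $I_a$ be its rightmost cell, and put
$$n\equiv2\lambda+13w^2.$$
The cell lengths are nondecreasing, so the group spans an interval of length $\ell\le w\ell_a$. A point within $8\ell$ of that interval is within $9w\ell_a$ of both endpoints of $I_a$. Since $1/\omega\le1/\pi_{t_{a-1}}+1/\pi_{t_a}$, condition (iii) lets us take $K=2e^{w^2}$ in Lemma A.2.

If $w=1$, then $K<9$. If $w\ge2$, then $n\le15\lambda w^2$, and so
$$Kn/m_a\le30w^2e^{-w^2}<9.$$
In both cases, Lemma A.2 gives (A.1). Moreover,
$$|\Gamma|\le w\lambda e^{8w^2}\le2^{\lambda+13w^2}.$$
Lemma A.1 therefore applies to this group with error at most $2^{-\lambda}\le\delta/(2J)$.

Treat the groups one after another. Each step preserves the cell assignments and leaves the other groups unchanged. The total error is at most $\delta$.

It remains to count the values. Every class is a power of 2 no larger than $\max(1,\sqrt{\log k})$. Including the cell endpoints, the number of distinct values is at most
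$$(J+1)+\log_2(2k/\delta)+2\lambda J+13\sum_w(Jw+w^2).$$
The sum is geometric, so this is at most an absolute constant times $\log k+J\sqrt{\log k}+J\log(J/\delta)$. $\square$

## B. APPENDIX: PROOF OF THEOREM 4.1

We construct $k^{\Omega(\log k)}$ configurations, each of which can be recognized before its best alternative can be found. The procedure stops too early when it recognizes a chosen one of them.

Write $\theta=\theta^\star$, and put
$$a\equiv\frac1{48\theta^2},\qquad n\equiv\lfloor ak\log k\rfloor,\qquad Y\equiv\frac4a,\qquad D\equiv\lfloor d\log k\rfloor.$$
The letter $C$ denotes finitely many constants that depend only on $\theta$. We choose $d\in(0,a/2)$ so small that each of them satisfies $C^D\le k^{1/16}$. Throughout, $k$ is large, and all $o(1)$ terms are uniform in the configurations.

**Step 1: Estimating moments.** Let $\xi$ be the count vector after $n$ trials, and let $(x)_r$ denote a falling factorial. For $1\le r\le D$, define
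$$m_r(p)\equiv\frac1k\sum_j(kp_j)^r,\qquad\hat m_r\equiv\frac1k\sum_j\frac{k^r(\xi_j)_r}{(n)_r}.$$
Then $\mathrm E\hat m_r=m_r(p)$. The summands have nonpositive covariances, because $(n)_{2r}\le(n)_r^2$.

Suppose that $kp_j\le Y$ for all $j$. We use the relations
$$(x)_r^2=\sum_{i=0}^r\binom ri^2i!\,(x)_{2r-i},\qquad\frac{(n)_{2r-i}}{(n)_r^2}\le\Big(\frac2n\Big)^i,\qquad\binom rii!\le r^i.$$
Since $rk\le n$, they give
$$\mathrm E\Big[\Big(\frac{k^r(\xi_j)_r}{(n)_r}\Big)^2\Big]\le\sum_{i=0}^r\binom ri\Big(\frac{2rk}n\Big)^iY^{2r-i}\le(Y+2)^{2r}.$$
Thus $\operatorname{Var}\hat m_r\le C^D/k$. By Chebyshev's inequality and a union bound,
$$\mathrm P\big(\|\hat m-m(p)\|_\infty>k^{-1/4}\big)=o(1).\tag{B.1}$$

If instead $kp_j>Y$ for some $j$, then $\mathrm E\xi_j\ge(4-o(1))\log k$. In that case Chebyshev's inequality gives
$$\mathrm P\big(\max_j\xi_j\le2\log k\big)=o(1).\tag{B.2}$$

**Step 2: Separated configurations.** Let $\psi_r$ be the orthonormal Legendre polynomials on $[1/2,3/2]$. There $|\psi_r|\le\sqrt{2r+1}$, and the absolute values of the coefficients of $\psi_r$ sum to at most $C^r$.

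Consider the vectors $\alpha=(\alpha_2,\dots,\alpha_D)$ whose components are multiples of $k^{-1/8}$ with absolute value at most $1/(4D^2)$. If $c>0$ is small enough, there are more than $k^{c\log k}$ of them. Each defines a density
$$F_\alpha\equiv1+\sum_{r=2}^D\alpha_r\psi_r\ge\tfrac12$$
on $[1/2,3/2]$ with mean 1. Let $\mu(\alpha)$ be the vector of its first $D$ moments. Since $\alpha_r=\int\psi_rF_\alpha$,
$$\|\mu(\alpha)-\mu(\alpha')\|_\infty\ge C^{-D}k^{-1/8}>6k^{-1/4}\qquad\text{for }\alpha\ne\alpha'.\tag{B.3}$$

For $j<k$, let $v_j$ be the $j/k$ quantile of $F_\alpha$, and let $v_k\equiv3\theta/2$. Let $q^\alpha\in\mathcal P_{\rm PZ}$ be proportional to $v$. Comparing monotone sums with integrals gives $\sum_jv_j^r=k\mu_r(\alpha)+O(C^r)$. In particular, $\sum_jv_j=k+O(1)$. Hence
$$\tfrac13\le kq_j^\alpha\le2\theta\ \text{ for all }j,\qquad\|m(q^\alpha)-\mu(\alpha)\|_\infty\le C^D/k\le k^{-1/4}.\tag{B.4}$$

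Configurations with few levels are far from every $\mu(\alpha)$. To see this, suppose that $p$ has $r\le D/2$ levels and that $kp_j\le Y$ for all $j$. Let $h$ be the monic polynomial of degree $r$ that vanishes at every $kp_j$. The monic Legendre polynomial has the least $L^2$ norm among monic polynomials of its degree, so
$$\frac1k\sum_jh(kp_j)^2=0,\qquad\int h^2F_\alpha\ge\frac1{2(2r+1)}\binom{2r}{r}^{-2}\ge C^{-D}.$$
The absolute values of the coefficients of $h^2$ sum to at most $(1+Y)^D$. Therefore, with a larger $C$,
$$\|m(p)-\mu(\alpha)\|_\infty\ge C^{-D}>3k^{-1/4}.\tag{B.5}$$
We take $c<d/2$, so that $c\log k\le D/2$.

**Step 3: The procedure.** By (B.3), each $p\in\mathcal T$ has $m(p)$ within $3k^{-1/4}$ of at most one $\mu(\alpha)$. We can therefore choose $\alpha$ such that $\|m(p)-\mu(\alpha)\|_\infty>3k^{-1/4}$ for every $p\in\mathcal T$.

Let $R$ be the least integer with $k\beta^R\le1/k$. Procedure $M$ conducts $n$ trials and stops if
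$$\max_j\xi_j\le2\log k\qquad\text{and}\qquad\|\hat m-\mu(\alpha)\|_\infty\le2k^{-1/4}.$$
Otherwise, it stops at the first later trial at which some count is at least $R$. In both cases it selects a leader. This procedure is deterministic and admissible, and its budget is $\max(n+1,kR)=O(k\log k)$.

Let $p\in\mathcal P_{\rm PZ}$ belong to $\mathcal T$ or have at most $c\log k$ levels. By (B.1), (B.2), (B.5), and the choice of $\alpha$, the probability of stopping at trial $n$ is $o(1)$. Lemma 3.2 then gives $\mathrm P_M(\mathrm{CS};p)=1-o(1)$. This proves the first two assertions.

**Step 4: Failure at $q=q^\alpha$.** By (B.4) and the Chernoff bound,
$$\mathrm P(\xi_j>2\log k)\le(e\theta a)^{2\log k}\le k^{-2}.$$
Together with (B.1) and (B.4), this shows that $M$ stops at trial $n$ with probability $1-o(1)$. It remains to show that the BEM procedure with $n$ trials is unlikely to be correct at $q$.

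That procedure selects some $j<k$ with probability at most $1/(k-1)$. Let $q'$ be $q$ with components $j$ and $k$ exchanged. By symmetry, the probability of selecting $k$ under $q$ equals the probability of selecting $j$ under $q'$. Under $q$, the likelihood ratio of $q'$ to $q$ for $n$ trials has second moment
$$\Big(1+(q_k-q_j)^2\Big(\frac1{q_j}+\frac1{q_k}\Big)\Big)^n\le e^{24\theta^2n/k}\le\sqrt k.$$
By the Cauchy–Schwarz inequality, the probability of selecting $j$ under $q'$ is at most $(\sqrt k/(k-1))^{1/2}=o(1)$. Hence $\mathrm P_M(\mathrm{CS};q)=o(1)$. $\square$
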